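# How Far Graph Neural Networks Can Generalize in Size from Random-Walk Subgraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are often trained on small sampled subgraphs and then applied to larger ones. We determine how far this can be pushed when the subgraphs are induced by random walks on one large graph and the task is to predict their majority label. We assume no generative model and no homophily. From $m$ walks of length $N$, one can learn a graph convolutional network that competes with the best one for walks of length $M$, provided that $M$ is at most of order $N\min(N,\ln m)$. Beyond this order, there are labelled cycles on which some network is almost perfect, yet no learner does noticeably better than guessing. For bounded degree, the two bounds match up to constants when the size of the test graph is known up to a constant factor, and up to a factor $\ln\ln M$ otherwise. The maximum degree shortens the guaranteed range by a logarithmic factor, and we show that some dependence on it is unavoidable. The learner minimizes a signed combination of losses on the prefixes of its training walks.

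## 1 Introduction

GNNs share their weights across nodes, so a model fitted to small graphs can be evaluated on large ones. This matters on big networks, where training examples must be sampled (Hamilton et al., 2017). Whether small examples suffice for accurate prediction on large ones is the problem of *size generalization*. Earlier guarantees for GNNs divide into in-distribution (ID) and out-of-distribution (OOD) results.

**ID Generalization Bounds.** Garg et al. (2020) use Rademacher complexity and Liao et al. (2021) use PAC-Bayes. Ju et al. (2023) replace the maximum degree in such bounds by the spectral norm of the diffusion matrix. These results do not compare different graph distributions.

**OOD Generalization.** Yehudai et al. (2021) show that a GNN can fit small graphs and fail on large ones. Positive results usually postulate a link between sizes, such as a common graphon (Maskey et al., 2022), a local limit (Maehara & NT, 2021; Alimohammadi et al., 2023), a common limit space (Levin et al., 2025), or a convergent risk (Keriven & Viegas, 2026). Tahmasebi & Weber (2026) obtain minimax rates when the target is the same rule at every size and transfer preserves the error norm.

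Our starting point is *In-distribution and Out-of-distribution Generalization for Graph Neural Networks*, cited below as [IOG]; see also Sales (2022). There, training and test graphs are induced by random walks of lengths $N$ and $M$ on a single graph, and the target is the majority node label. The guarantee of [IOG] applies to regular graphs on which the entire test walk is unlikely to change label, and it evaluates the network on a short subsample of the test graph. Its authors ask for a theory that reaches longer walks and irregular graphs.

**Our Contributions.** We give such a theory for arbitrary labellings, where the best predictor can change with the size. First, we estimate the length-$M$ risk of every graph convolutional network (GCN), evaluated on the whole test graph, from length-$N$ data. The estimate is valid up to $M$ of order $N\min(N,\ln m)$. Second, we prove a matching lower bound for all learners. Third, we show that the sample size must grow polynomially with the maximum degree.

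Several ingredients are known. We use the spectral representation of hitting probabilities (Aldous & Fill, 2002), Chebyshev approximation of monomials (Newman & Rivlin, 1976; Carne, 1985), the expansion of set functions in coverage functions (Chakrabarty & Huang, 2012), and neighbor sampling (Hamilton et al., 2017). Signed extrapolation with a logarithmic horizon appears in the unseen species problem (Good & Toulmin, 1956; Orlitsky et al., 2016), and Krueger et al. (2021) propose negative weights on training risks. The new steps are a representation of the nonlinear loss of a GCN by avoidance events, and an extrapolation theorem adapted to that representation.

## 2 Background Information

We use the following notation.

- The *host graph* $G=(V,E)$ is finite and simple, with all degrees between $1$ and $\Delta$, where $\Delta\ge2$.
- Node $v$ has neighborhood $\mathcal N(v)$, a feature $x_v\in\mathbb R^h$ with $|x_v|\le1$, and a label $y_v\in\{-1,1\}$.
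- For $S\subseteq V$, put $\mathcal N_S[v]=\{v\}\cup(\mathcal N(v)\cap S)$ and $d_v=d_v(S)=|\mathcal N_S[v]|$.
- The mean label of a nonempty set is $\bar y(S)=|S|^{-1}\sum_{v\in S}y_v$. Its sign is the majority label.

**Graph Convolutional Networks.** On the subgraph induced by $S$, an $l$-layer GCN (Kipf & Welling, 2017) starts from $\mathbf h_v^0=x_v$ and computes

$$\mathbf h_v^{i}=\mathrm{ReLU}\Big(W_i\sum_{u\in\mathcal N_S[v]}\frac{\mathbf h_u^{i-1}}{\sqrt{d_ud_v}}\Big),\qquad f(S)=\frac1{|S|}\sum_{v\in S}W_{l+1}\mathbf h_v^l\in\mathbb R .$$

Let $\mathcal H$ be the class of these networks with width $h$ and all spectral norms at most $1$. By homogeneity, other norm bounds only rescale the margin.

**Size Generalization Setup.** A simple random walk $X_0,X_1,\dots$ starts at a uniformly random node, and $S_t=\{X_0,\dots,X_t\}$. A training example is a walk of $N$ steps together with its induced subgraph, features and node labels. Nodes are named only by their order of first visit. The learner receives $m$ independent examples and does not otherwise see $G$. The margin loss at length $M$ is

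$$L_{M,\gamma}(f)=1-\Pr\big[f(S_M)\text{ and }\bar y(S_M)\text{ are both}>\gamma\text{ or both}<-\gamma\big].$$

Thus $L_{M,0}$ is the classification error, with ties counted as errors. The margin applies to the vote as well as to the prediction.

Given $\varepsilon$, we call $[s_0,s_1]\subset(0,\infty)$ a *size window* if it contains $|S_M|$ with probability at least $1-\varepsilon$. The interval $[1,M+1]$ is always a size window. Put

$$R=\Delta\ln(e\,s_1/s_0)\ge2 .$$

**Polynomial Approximation.** For a polynomial $Q$ of degree at most $D$, let $\|Q\|_\infty$ be its maximum modulus on $[0,1]$, and let $|Q|_1$ be the sum of the absolute values of its coefficients. Let $T_j$ be the Chebyshev polynomials, and let $Y_k$ be a sum of $k$ independent uniform signs. We need four standard facts (see DeVore & Lorentz, 1993, for the second and fourth).

- **(F1)** $\zeta^k=\mathbb E\,T_{|Y_k|}(\zeta)$, and $|T_j|\le1$ on $[-1,1]$.
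- **(F2)** Markov's inequality for derivatives: $\|Q'\|_\infty\le2D^2\|Q\|_\infty$.
- **(F3)** $|Q|_1\le3\cdot7^D\|Q\|_\infty$. Indeed, the coefficients of $Q$ in the basis $T_j(2\zeta-1)$ have modulus at most $2\|Q\|_\infty$, and the Chebyshev recurrence gives $|T_j(2\zeta-1)|_1\le7^j$.
- **(F4)** Jackson's theorem: let $\psi$ be continuous on $[0,1]$, with $|\psi^{(j)}|\le B$ on $(0,1]$ for $0\le j\le\alpha$. For every integer $D\ge1$, some polynomial of degree at most $D$ is uniformly within $C_\alpha BD^{-\alpha}$ of $\psi$.

## 3 An Out-of-Distribution Bound for Arbitrary Graphs

We first define the training objective. Fix $\gamma,\varepsilon\in(0,1)$, and put $\eta=\varepsilon\gamma/12$ and $k=\lceil(2l/\eta)^2\rceil$.

**Sampled Network.** For $f\in\mathcal H$ and $v\in S$, let $Z_v^0=x_v\sqrt{4\tau/\pi}$, where $\tau$ is exponential with rate $d_v$. To generate $Z_v^i$, draw $k$ independent uniform nodes $u$ from $\mathcal N_S[v]$, generate a fresh copy of $Z_u^{i-1}$ for each, and apply $\mathrm{ReLU}(W_i\,\cdot)$ to their average. Set

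$$\tilde f(S)=\frac1{|S|}\sum_{v\in S}\sqrt{d_v}\;W_{l+1}\,\mathbb EZ_v^l .$$

**Smoothed Loss.** Let $\varphi(z)=\min(1,\max(0,z/\gamma))$, and define the ramp loss

$$\ell(z,z')=1-\varphi(z)\varphi(z')-\varphi(-z)\varphi(-z').$$

Fix a polynomial $\tilde\ell$ within $\varepsilon/2$ of $\ell$ on $[-2,2]^2$. Put $p_0=\eta/s_1$, $p_1=1/(\eta s_0)$ and $\kappa(s)=e^{-p_0s}-e^{-p_1s}$. Define

$$F_f(S)=\tilde\ell\big(\kappa(|S|)\tilde f(S),\ \kappa(|S|)\bar y(S)\big).$$

This number depends only on the labelled subgraph induced by $S$.

**Signed Empirical Risk.** Let $f^\circ$ be $f$ with its weights rounded to the finite net of Lemma 4.1 below. Writing $S_t^{(j)}$ for the prefixes of the $j$-th training walk, set

$$\widehat L(f)=\frac1m\sum_{j=1}^m\sum_{t=0}^Nw_t\,F_{f^\circ}\big(S_t^{(j)}\big).\tag{1}$$

The signed weights $w_t$ are given explicitly in Appendix A.3. They depend on the host graph only through $R$.

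**Theorem 3.1.** *There is $C=C(l,\gamma,\varepsilon)$ with the following property. Let $G$ be any host graph with size window $[s_0,s_1]$. Let $M\ge N\ge1$ and $\delta\in(0,1)$, and suppose that*

$$N\ge C\,\frac MN\ln R\qquad\text{and}\qquad m\ge\big(h^2+\ln(1/\delta)\big)R^{\,CM/N}.$$

*Then, with probability at least $1-\delta$, every $f\in\mathcal H$ satisfies*

$$L_{M,0}(f)-4\varepsilon\ \le\ \widehat L(f)\ \le\ L_{M,\gamma}(f)+4\varepsilon .$$

Applying both inequalities gives a learning guarantee.

**Corollary 3.1.1.** *Suppose that $m\ge(h^2+\ln(1/\delta))^2$ and*

$$N\le M\le\frac{\boxed{N\min(N,\ln m)}}{2C\ln R}.$$

*With probability at least $1-\delta$, any minimizer $\hat f$ of $\widehat L$ satisfies $L_{M,0}(\hat f)\le\inf_{f\in\mathcal H}L_{M,\gamma}(f)+8\varepsilon$.*

The trivial window gives $\ln R=O(\ln\Delta+\ln\ln M)$, with no condition on the graph beyond its degree bound. If $\Delta$ and $s_1/s_0$ are bounded, then $\ln R$ is a constant. The number of nodes, the mixing time and the homophily of $G$ play no role. At test time, $\hat f$ is an ordinary GCN applied to the whole subgraph.

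For comparison, [IOG] allows $M$ to be large only when the labels are almost constant along the test walk. Here the test graph can contain any mixture of labels. In exchange, we change the training objective and use the label fractions of prefixes.

The result extends to other aggregators, such as sum, maximum or attention.

**Theorem 3.2.** *Let $\mathcal H'$ be a finite class of models that average node outputs in $[-1,1]$, where each output depends only on the featured ball of radius $l+1$ around its node in the induced subgraph. Take $\tilde f=f^\circ=f$. Then Theorem 3.1 holds for $\mathcal H'$, with $h^2$ replaced by $\ln(e|\mathcal H'|)$ and with $C$ allowed to depend on $\Delta$.*

## 4 Extrapolating the Risk in the Walk Length

The proof rests on the following idea.

*The loss of a GCN is nearly a linear combination of events of the form "the walk avoids $A$". By reversibility, the probability of each such event is a mixture of powers $\xi^t$. A power $\xi^M$ is nearly a polynomial of degree about $\sqrt M$.*

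We begin by checking that sampling and rounding change the network very little. The proof is in Appendix A.1.

**Lemma 4.1.** *Every $f\in\mathcal H$ satisfies $|f|\le1$ and $|\tilde f-f|\le\eta$ on every graph. There is a set of at most $(3(l+1)/\eta)^{(l+1)h^2}$ networks in $\mathcal H$ that contains, for each $f\in\mathcal H$, a network $f^\circ$ with $|f^\circ-f|\le\eta$ on every graph.*

### 4.1 A Representation by Avoidance Events

For $A\subseteq V$, let $e_A(S)=\mathbf 1[S\cap A=\emptyset]$. These are the monomials in the variables $\mathbf 1[v\notin S]$, so every set function has a unique expansion $H=\sum_Ac_Ae_A$. Define its *avoidance norm* by $\|H\|=\sum_A|c_A|$.

**Theorem 4.2.** *There is a positive integer $a=a(l,\gamma,\varepsilon)$ such that, for every $f\in\mathcal H$ and $\rho\ge1$, some set function $H$ satisfies*

$$\max_{S\neq\emptyset}|F_f(S)-H(S)|\le e^{-\rho},\qquad\|H\|\le(R\rho)^a .$$

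The proof is in Appendix A.2. The function $H$ depends on unobserved parts of $G$, but the learner never computes it. We need exponential accuracy because the weights in (1) are exponentially large.

Call a sequence $(r_t)_{t\ge0}$ *$(R,a)$-regular* if, for each $\rho\ge1$, there is a signed measure $\mu_\rho$ on $[-1,1]$ of total variation at most $(R\rho)^a$ such that

$$\Big|r_t-\int\xi^t\,d\mu_\rho(\xi)\Big|\le e^{-\rho}\quad\text{for all }t\ge0 .$$

**Corollary 4.2.1.** *The sequence $r_t=\mathbb EF_f(S_t)$ is $(R,a+1)$-regular.*

*Proof.* Let $P$ be the transition matrix, let $\varpi(v)=\deg(v)/(2|E|)$, and let $\Pi$ be multiplication by the indicator of $V\setminus A$. Let $g$ be the density of the uniform distribution with respect to $\varpi$. Then

$$\mathbb E\,e_A(S_t)=\langle g,(\Pi P\Pi)^t\,\Pi\mathbf 1\rangle_\varpi .$$

The operator $\Pi P\Pi$ is a self-adjoint contraction on $L^2(\varpi)$. Also $\|g\|_\varpi^2\le\max g\le\Delta$ and $\|\Pi\mathbf 1\|_\varpi\le1$. By the spectral theorem, $\mathbb E\,e_A(S_t)$ is the $t$-th moment of a signed measure on $[-1,1]$ of total variation at most $\sqrt\Delta$. Sum these measures over the expansion of $H$. $\square$

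### 4.2 Size Generalization Error

One set of weights extrapolates all regular sequences. The proof is in Appendix A.3.

**Theorem 4.3.** *For every positive integer $a$ and every $\varepsilon>0$, there is $C$ such that the following holds. If $R\ge2$ and $M\ge N\ge C(M/N)\ln R$, then there are weights with $\sum_{t=0}^N|w_t|\le R^{CM/N}$ for which every $(R,a)$-regular sequence satisfies*

$$\Big|r_M-\sum_{t=0}^Nw_tr_t\Big|\le\varepsilon .$$

*Proof of Theorem 3.1.* The ramp loss takes values in $[0,1]$, is $1/\gamma$-Lipschitz in each argument, and satisfies

$$L_{M,0}(f)\le\mathbb E\,\ell\big(f(S_M),\bar y(S_M)\big)\le L_{M,\gamma}(f).\tag{2}$$

We always have $0\le\kappa\le1$, and $\kappa\ge1-2\eta$ on the size window. For $|S|$ in the window, Lemma 4.1 shows that the two arguments of $\tilde\ell$ in $F_{f^\circ}(S)$ are within $4\eta$ of $f(S)$ and within $2\eta$ of $\bar y(S)$, respectively. Hence

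$$|F_{f^\circ}-\ell(f,\bar y)|\le\varepsilon/2+6\eta/\gamma=\varepsilon$$

on the window. Elsewhere the difference is at most $1+\varepsilon/2$. So $\mathbb EF_{f^\circ}(S_M)$ is within $2\varepsilon$ of the middle term of (2).

Corollary 4.2.1 and Theorem 4.3 give $|\mathbb E\widehat L(f)-\mathbb EF_{f^\circ}(S_M)|\le\varepsilon$.

Finally, $\widehat L(f)$ averages $m$ independent variables of modulus at most $2\|w\|_1$. By Hoeffding's inequality, it deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-m\varepsilon^2/(8\|w\|_1^2))$. A union bound over the net of Lemma 4.1 finishes the proof. Constant factors are absorbed into $R^{CM/N}$, because $R^{M/N}\ge2$. $\square$

## 5 Limits of Size Generalization

Fix $l\ge1$, $h\ge2$ and $\varepsilon\in(0,1/2)$. Two labellings of one connected host graph, with the same features, form a *hard pair* if both of the following hold.

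1. For each labelling, some $f\in\mathcal H$ has $L_{M,1/20}(f)\le\varepsilon$.
2. Every learner has expected test error at least $1/2-\varepsilon$ for one of the two labellings.

The learner may be randomized and may output any classifier of unlabelled graphs.

**Theorem 5.1.** *There is $C=C(l,\varepsilon)$ such that a hard pair exists whenever $m\ge2$ and*

$$M\ge C\,N\min(N,\ln m).$$

*Its host graph is a cycle and has a size window with $s_1/s_0=120/\varepsilon^2$. At most a fraction $N^{-1/2}$ of its edges join different labels.*

Together with Corollary 3.1.1, this determines the horizon up to constants when the degree and the window ratio are bounded. Extrapolating by a large factor $\lambda=M/N$ takes $e^{\Theta(\lambda)}$ training walks, until $\lambda$ reaches order $N$. Past that point, no amount of data suffices. Up to constants, a strongly homophilic cycle is already the hardest such host.

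The degree cannot be removed from Theorem 3.1.

**Theorem 5.2.** *Let $l=1$. There is $C=C(\varepsilon)$ such that, for all $m,N\ge1$ and $M\ge CN$, there is a hard pair with maximum degree at most $Cm^3M^6$ and size window $[M+1,M+1]$.*

Thus, for a fixed large ratio $M/N$ and $\Delta\ge M^7$, a number of walks polynomial in $\Delta$ is necessary. Both theorems are proved in Appendix A.4.

## 6 Discussion

Random-walk sampling by itself links small and large subgraphs, up to a horizon of order $N\min(N,\ln m)$. The link relies on reversibility. For a non-backtracking walk, the proof of Theorem 5.1 with block length $N$ gives a hard pair already at $M=100\,lN$.

Our results are statistical. The constant in Theorem 3.1 is large, we do not claim that (1) can be minimized efficiently, and we report no experiments. Two quantitative questions remain open. One is whether the factor $\ln\ln M$ is needed without a size window of bounded ratio. The other is whether the exponent of $\Delta$ in the sample size must grow with $M/N$.

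# A Mathematical Proofs

## A.1 Proof of Lemma 4.1

Let $\hat A$ be the matrix on $S$ with entries $(d_ud_v)^{-1/2}\mathbf 1[u\in\mathcal N_S[v]]$. Its spectral norm is $1$. In the root-mean-square norm over nodes, each layer is therefore $1$-Lipschitz and fixes $0$. It follows that $|f|\le1$, and that changing one weight matrix by $\eta'$ in spectral norm changes $f$ by at most $\eta'$. Taking an $\eta/(l+1)$-net of each of the $l+1$ unit balls of matrices gives the required set.

For the sampled network, put $z_v^i=\mathbf h_v^i/\sqrt{d_v}$. Homogeneity gives $z_v^i=\mathrm{ReLU}(W_i\bar z_v)$, where $\bar z_v$ is the mean of $z^{i-1}$ over $\mathcal N_S[v]$. For a family of random vectors, define

$$\|Z\|_*^2=\frac1{|S|}\sum_{v\in S}d_v\,\mathbb E|Z_v|^2 .$$

Each $u\in S$ belongs to exactly $d_u$ of the sets $\mathcal N_S[v]$, $v\in S$. Replacing every $Z_v$ by a copy of $Z_u$, with $u$ uniform in $\mathcal N_S[v]$, therefore preserves this norm.

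We have $\mathbb EZ^0=z^0$ and $\|Z^0\|_*\le2/\sqrt\pi<2$. By induction, $\|Z^i\|_*\le2$ for all $i$. Let $U_v$ be the average of the $k$ samples used for $Z_v^i$. Independence and Jensen's inequality give

$$\|\mathbb EZ^i-z^i\|_*\le\|Z^i-z^i\|_*\le\|U-\mathbb EU\|_*+\|\mathbb EU-\bar z\|_*\le\frac2{\sqrt k}+\|\mathbb EZ^{i-1}-z^{i-1}\|_* .$$

By Cauchy–Schwarz, $|\tilde f-f|\le\|\mathbb EZ^l-z^l\|_*\le2l/\sqrt k\le\eta$. $\square$

## A.2 Proofs of Theorems 4.2 and 3.2

Since $e_Ae_B=e_{A\cup B}$, the avoidance norm is submultiplicative. A function that depends only on $S\cap B$ has only sets $A\subseteq B$ in its expansion.

A *coverage function* has the form $\Phi=\sum_Ac_A(1-e_A)$ with all $c_A\ge0$. Examples are $|S|$ and $d_v-1$. Every coverage function satisfies

$$\|e^{-\Phi}\|\le1,\qquad\text{since}\qquad e^{-\Phi}=\prod_A\big(e^{-c_A}+(1-e^{-c_A})e_A\big).\tag{3}$$

### A.2.1 Message Passing

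Let $g_v(S)=\mathbf 1[v\in S]\sqrt{d_v}\,W_{l+1}\mathbb EZ_v^l$, and let $q$ be the number of nodes of the complete $k$-ary tree $\mathcal T$ of depth $l$.

**Lemma A.1.** $\|g_v\|\le(3\Delta)^{2q+1}$.

*Proof.* We have $\|\mathbf 1[u\in S]\|=2$ and $\|d_u\|\le2\Delta+1$. By (3), $\|e^{-\tau d_u}\|\le e^{-\tau}$ for $\tau\ge0$. The formula

$$d^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty\tau^{\beta-1}e^{-\tau d}\,d\tau$$

then gives $\|d_u^{-\beta}\|\le1$ for $\beta>0$. In particular, $\|\sqrt{d_u}\|\le2\Delta+1$.

Consider the maps $\phi:\mathcal T\to V$ that send the root to $v$ and send each child to the image of its parent or to a neighbor of that image. There are at most $(\Delta+1)^q$ of them. Conditioning on all samples gives

$$g_v=\sqrt{d_v}\sum_\phi\ \prod_{b\in\mathcal T}\mathbf 1[\phi(b)\in S]\prod_{b\text{ internal}}d_{\phi(b)}^{-k}\int o(\phi,\tau)\prod_{b\text{ leaf}}d_{\phi(b)}e^{-\tau_bd_{\phi(b)}}\,d\tau .$$

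Here $o(\phi,\tau)$ is the value of $W_{l+1}Z_v^l$ given the samples, and it does not depend on $S$. Its modulus is at most the average of $\sqrt{4\tau_b/\pi}$ over the leaves, so $\int|o(\phi,\tau)|\prod_be^{-\tau_b}d\tau\le1$. Taking norms yields

$$\|g_v\|\le(2\Delta+1)(\Delta+1)^q\,2^q(2\Delta+1)^q\le(3\Delta)^{2q+1}.\qquad\square$$

### A.2.2 Pooling

Summing Lemma A.1 over all nodes would lose a factor $|V|$. The next lemma avoids this loss.

**Lemma A.2.** *Suppose that each $g_v$ depends only on $S\cap B_v$ and vanishes at $S=\emptyset$. Suppose also that $\sum_{v:\,u\in B_v}\|g_v\|\le D$ for every node $u$. Then, for every integer $n\ge1$, some $H$ satisfies*

$$\max_{S\ne\emptyset}\Big|\frac{\kappa(|S|)}{|S|}\sum_{v\in V}g_v(S)-H(S)\Big|\le8Dn^22^{-n},\qquad\|H\|\le16Dn^2\ln\frac{p_1}{p_0}.$$

*Proof.* Write $g_v=\sum_{A\subseteq B_v}c_{v,A}e_A$. The coefficients sum to $g_v(\emptyset)=0$, so $g_v=-\sum_Ac_{v,A}(1-e_A)$. Separating the coefficients by sign gives

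$$\sum_vg_v=2D(\Phi_+-\Phi_-)$$

with coverage functions $\Phi_\pm$. Only nodes $v$ with $B_v\cap S\ne\emptyset$ contribute to $\Phi_\pm(S)$, so $\Phi_\pm(S)\le|S|/2$.

Let $\Phi$ be either of these functions. For $\theta\in[0,1]$, define

$$H_\theta(S)=\int_{p_0}^{p_1}\Big(e^{-p|S|}-e^{-p(|S|+\theta\Phi(S))}\Big)\frac{dp}p .$$

By (3), $\|H_\theta\|\le2\ln(p_1/p_0)$. For $S\ne\emptyset$, expand $H_\theta(S)$ in powers of $\theta$. The linear coefficient is $\Phi(S)\kappa(|S|)/|S|$. For $j\ge1$, the coefficient of $\theta^j$ has modulus at most

$$\frac{\Phi(S)^j}{j!}\int_0^\infty p^{j-1}e^{-p|S|}\,dp\le2^{-j}.$$

So $H_\theta(S)$ is within $2^{-n}$ of its Taylor polynomial of degree $n$, uniformly in $\theta\in[0,1]$.

By (F2) and the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$, of total variation at most $2n^2$, such that $\int Q\,d\sigma=Q'(0)$ whenever $\deg Q\le n$. The function $\int H_\theta\,d\sigma(\theta)$ is then within $2n^22^{-n}$ of $\Phi(S)\kappa(|S|)/|S|$, and its norm is at most $4n^2\ln(p_1/p_0)$. Apply this to $\Phi_+$ and $\Phi_-$, subtract, and multiply by $2D$. $\square$

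### A.2.3 Completing the Proofs

Implied constants here depend only on $l,\gamma,\varepsilon$. The function $g_v$ of Lemma A.1 depends only on $S\cap B_v$, where $B_v$ is the ball of radius $l+1$ around $v$ in $G$. Lemma A.2 therefore applies to $\kappa\tilde f$ with $D=\Delta^{O(1)}$. It also applies to $\kappa\bar y$, with $g_v=y_v\mathbf 1[v\in S]$.

The polynomial $\tilde\ell$ is Lipschitz on $[-3,3]^2$. Taking $n=O(\rho+\ln\Delta)$ thus gives approximants $H_1,H_2$ for which $H=\tilde\ell(H_1,H_2)$ is within $e^{-\rho}$ of $F_f$. Since $\ln(p_1/p_0)=O(\ln(es_1/s_0))$, both approximants have norm at most $(R\rho)^{O(1)}$. By submultiplicativity, so does $H$. This proves Theorem 4.2.

For Theorem 3.2, the indicator of $S\cap B=U$ has norm at most $2^{|U|}$. Hence any function of $S\cap B$ bounded by $1$ has norm at most $3^{|B|}$. Use this in place of Lemma A.1, and take the union bound in Section 4.2 over $\mathcal H'$. $\square$

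## A.3 Proof of Theorem 4.3

Put $\alpha=a+1$ and $K=\lceil C_1(M/N)\ln R\rceil$, where $C_1=C_1(a,\varepsilon)$ is large. We may assume that $K\ge4\alpha+2$ and, by the hypothesis, that $N\ge2(K+1)$. Implied constants in this section depend only on $a$.

Let $b$ be the largest even integer not exceeding $N/(K+1)$, so that $b\ge N/(4K)$. Write $M=t_0+bn_0$ with $0\le t_0<b$. Then $K<n_0\le4KM/N$.

Define a linear functional on polynomials by $\Lambda(\zeta^j)=r_{t_0+bj}$. Let $\nu_\rho$ be the image of $\xi^{t_0}d\mu_\rho(\xi)$ under $\xi\mapsto\xi^b$. It is supported on $[0,1]$, has total variation at most $(R\rho)^a$, and satisfies

$$\Big|\Lambda(\Psi)-\int\Psi\,d\nu_\rho\Big|\le e^{-\rho}|\Psi|_1\quad\text{for every polynomial }\Psi.\tag{4}$$

**Claim A.1.** *If $\deg Q\le D$ and $n\ge\alpha$, then $|\Lambda(\zeta^nQ)|=O\big(R^a(1+D^2/n)^\alpha\|Q\|_\infty\big)$.*

*Proof.* Put $\Psi=\zeta^nQ$ and $B=(1+D^2/n)^\alpha\|Q\|_\infty$. Let $n'=\lfloor n/\alpha\rfloor$ and $\beta=n/n'\in[\alpha,2\alpha]$. Then $\Psi(\zeta)=\psi(\zeta^{n'})$, where $\psi(z)=z^\beta Q(z^{1/n'})$. We have

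$$(z\partial_z)^j\psi(z)=z^\beta Q_j(z^{1/n'}),\qquad Q_j=\big(\beta+\zeta\partial_\zeta/n'\big)^jQ .$$

Each $Q_j$ has degree at most $D$, so (F2) gives $\|Q_j\|_\infty=O(B)$ for $j\le\alpha$. The operator $z^j\partial_z^j$ is a fixed linear combination of the operators $(z\partial_z)^i$ with $i\le j$. Therefore $|\psi^{(j)}(z)|=O(Bz^{\beta-j})=O(B)$ on $(0,1]$ for $j\le\alpha$.

Apply (F4) and (F3) with degree $2^i$, and substitute $z=\zeta^{n'}$. This gives polynomials $J_i$ with

$$\|\Psi-J_i\|_\infty=O(B2^{-\alpha i}),\qquad|J_i|_1=O\big(B\,7^{2^i}\big).$$

Let $\rho_i=3\cdot2^i$. Splitting $\Psi=(\Psi-J_i)+J_i$ and applying (4) twice to $J_i$, we obtain

$$\Big|\int\Psi\,d(\nu_{\rho_{i+1}}-\nu_{\rho_i})\Big|=O\big(BR^a2^{-i}+B(7e^{-3})^{2^i}\big).$$

The sum over $i\ge0$ is $O(BR^a)$, and so is $|\int\Psi\,d\nu_{\rho_0}|$. By (4), $\int\Psi\,d\nu_{\rho_i}$ converges to $\Lambda(\Psi)$. $\square$

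We now construct the weights. Put $n_i=\lfloor n_0/2^i\rfloor$, and let $I\ge1$ be the first index with $n_I\le K/2$. Then $n_I\ge\alpha$. For $1\le i\le I$, put $k_i=n_{i-1}-n_i$. We have

$$2^{-i-1}n_0\le n_i,\qquad k_i\le2n_i\le2^{1-i}n_0 .$$

Define

$$q_i(\zeta)=\mathbb E\Big[T_{|Y_{k_i}|}(\zeta)\,\mathbf 1\big[|Y_{k_i}|\le K/(4i^2)\big]\Big],\qquad q(\zeta)=\zeta^{n_I}\prod_{i=1}^Iq_i(\zeta).$$

Each factor is bounded by $1$ on $[0,1]$, and $\deg q\le K/2+\sum_iK/(4i^2)\le K$.

Let $w_{t_0+bj}$ be the coefficient of $\zeta^j$ in $q$, and let all other weights be zero. Only lengths up to $t_0+bK\le N$ are used. By (F3), $\|w\|_1\le3\cdot7^K\le R^{CM/N}$.

The extrapolation error is $\Lambda(\zeta^{n_0}-q)$, and

$$\zeta^{n_0}-q=\sum_{i=1}^I\zeta^{n_i}q_1\cdots q_{i-1}\,(\zeta^{k_i}-q_i).$$

Put $z=K^2/n_0\ge(C_1/4)\ln R\ge1$. Expand $\zeta^{k_i}-q_i$ using (F1), and apply Claim A.1 to each term. The value of $\Lambda$ on the $i$-th summand has modulus at most

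$$O(R^a)\;\mathbb E\Big[\Big(1+\frac{(K+|Y_{k_i}|)^2}{n_i}\Big)^{\alpha}\,\mathbf 1\Big[|Y_{k_i}|>\frac K{4i^2}\Big]\Big].$$

We have $\mathbb E|Y_{k_i}|^{4\alpha}=O(n_i^{2\alpha})$. By Hoeffding's inequality, the indicated event has probability at most $2\exp(-2^iz/(64i^4))$. Cauchy–Schwarz now gives

$$|\Lambda(\zeta^{n_0}-q)|\le O(R^a)\sum_{i\ge1}(2^iz)^\alpha\exp\Big(-\frac{2^iz}{128\,i^4}\Big)=O(R^ae^{-cz})$$

for an absolute constant $c>0$. The last step uses that $2^i/i^4$ is bounded away from zero and grows exponentially. Since $R\ge2$, the bound is at most $\varepsilon$ once $C_1$ is large enough. $\square$

## A.4 Proofs of the Lower Bounds

We index the two labellings by $\theta\in\{+1,-1\}$. It suffices to verify two conditions.

- **(a)** The two laws of the training data are within $\varepsilon$ in total variation.
- **(b)** For some $f\in\mathcal H$, with probability at least $1-\varepsilon$, the numbers $f(S_M)$, $\bar y^{+}(S_M)$ and $-\bar y^{-}(S_M)$ all exceed $1/20$ or all lie below $-1/20$.

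Indeed, by (b), the networks $f$ and $-f$ have the required loss. By (a), we can couple the training sets to agree with probability at least $1-\varepsilon$. Use the same test walk and the same internal randomness for both labellings. With probability at least $1-2\varepsilon$, the two predictions agree while the true labels differ. The two expected errors therefore sum to at least $1-2\varepsilon$.

Both constructions use scalar features and the same network, padded with zeros to width $h$. Let $W_1x=(x,-x)/\sqrt2$, let $W_2,\dots,W_l$ be identities, and let $W_{l+1}=(1,-1)/\sqrt2$. Then

$$2f(S)=|S|^{-1}\,\mathbf 1^\top\hat A^{\,l}x.\tag{5}$$

If $S$ induces a path, then $\hat A^l\mathbf 1$ equals $1$ except at the $l+1$ nodes nearest each end. All its entries lie in $[0,2]$, because $\hat A$ is nonnegative and fixes the vector $(\sqrt{d_v})_v$.

### A.4.1 Proof of Theorem 5.1

Let $B=\min\big(N,\lceil\sqrt{8N\ln(2m/\varepsilon)}\,\rceil\big)$. A *period of sign $\sigma$* consists of five consecutive blocks of $B$ nodes, whose (feature, label) pairs are

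$$(\sigma,1),\quad(0,1),\quad(0,\theta\sigma),\quad(0,-1),\quad(0,-1).$$

The cycle consists of $Q$ periods of sign $+1$ followed by $Q$ periods of sign $-1$, where $Q$ is very large. Labels change only between blocks, and $B\ge\sqrt N$. This gives the homophily statement.

**Training.** Call a training walk *short* if it visits at most $B+1$ nodes. If $B=N$, every walk is short. Otherwise, the maximal Hoeffding inequality shows that a walk fails to be short with probability at most $2e^{-B^2/(8N)}\le\varepsilon/m$.

Among all first and third blocks of the cycle, a short walk meets at most one. Rotate each short walk that meets a third block by half the cycle, and fix all other short walks. This involution preserves probabilities. It also turns the observation under $\theta$ into the observation under $-\theta$. Hence (a) holds.

**Testing.** The displacement of the test walk is distributed as $Y_M$, whose point probabilities are at most $M^{-1/2}$. For large $C$, we have $s_0:=\varepsilon\sqrt M/12\ge100\,lB$. Therefore

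$$\Pr[|S_M|<s_0]\le(2s_0+1)/\sqrt M\le\varepsilon/4 .$$

Doob's inequality gives $\mathbb E|S_M|\le5\sqrt M$. So $[s_0,10\sqrt M/\varepsilon]$ is a size window.

For large $Q$, with probability at least $1-\varepsilon/2$, the set $S_M$ is an arc of $s\ge100\,lB$ nodes inside periods of a single sign $\sigma$. A full period has mean feature $\sigma/5$ and mean label $\theta\sigma/5$. By (5),

$$|\bar y-\theta\sigma/5|\le\frac{5B}s\le0.05,\qquad|2f-\sigma/5|\le\frac{5B+2(l+1)}s\le0.09 .$$

This proves (b). $\square$

### A.4.2 Proof of Theorem 5.2

We add edges that the walk almost never traverses and that appear only in large induced subgraphs.

**Construction.** Let $n=n_*+\min(\lceil2\ln m\rceil,4N)$, where $n_*=n_*(\varepsilon)$ is a large integer. Form a bipartite graph $\mathcal B$ between the cube $\{0,1\}^n$ and a set of *links*. Each edge of the cube gives one link, adjacent to its two endpoints. In addition, each cube vertex has $100N$ pendant links.

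Let $\mathcal P$ be the point–line incidence graph of a projective plane of prime order $q$, with $16M^2/\varepsilon\le q\le64M^2/\varepsilon$. It is $(q+1)$-regular, and any two distinct vertices have at most one common neighbor. Put $Q=\lceil8mM2^n(q+1)/\varepsilon\rceil$.

The graph $G_0$ has *hubs* (cube vertex, point) and *connectors* (link, line, index in $[Q]$). A hub and a connector are adjacent when their first coordinates are adjacent in $\mathcal B$ and their second coordinates are adjacent in $\mathcal P$. This graph is connected, since $\mathcal B$ and $\mathcal P$ are.

Let $G_1$ be a copy of $G_0$ with a *chord* between every two hubs whose cube vertices are at Hamming distance greater than $n/4$. The host is the disjoint union of $G_0$ and $G_1$, with one bridge between a hub of each. Features are $1$ on connectors and $-2/3$ on hubs. Labels are $\theta$ on $G_0$ and $-\theta$ on $G_1$.

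A hub has $Q(n+100N)(q+1)$ ordinary edges and at most $2^n(q+1)^2$ other edges. A connector has at most $2(q+1)$ edges. Since $2^n=O_\varepsilon(m^2)$, the maximum degree is $O_\varepsilon(m^3M^6)$.

Each step uses a chord or the bridge with probability at most $\varepsilon/(8mM)$. Define an *ideal walk* by choosing one copy uniformly and running the walk of $G_0$ on it. The $m$ training walks can be coupled to ideal walks with total failure probability at most $\varepsilon/8$. The same holds for the test walk. An ideal walk projects to simple random walks on $\mathcal B$ and on $\mathcal P$.

**Training.** Each step of an ideal walk from a hub chooses a non-pendant link independently, with probability $n/(n+100N)$. The walk can induce a chord only if it makes more than $n/4$ such choices. In $N$ steps, this is impossible if $n\ge4N$. Otherwise, the Chernoff bound gives probability at most

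$$(4e/100)^{n/4}\le e^{-n/2}\le e^{-n_*/2}/m .$$

With chords ignored, an ideal example is a sample from $G_0$ whose labels all equal one independent uniform sign. This law does not depend on $\theta$. Both training laws are therefore within $\varepsilon/8+e^{-n_*/2}$ of a common law, which proves (a).

**Testing.** While the projection of the ideal walk to $\mathcal P$ is an induced path, at most $2M$ of the $q+1$ possible next steps destroy that property. With probability at least $1-2M^2/q\ge1-\varepsilon/8$, the ideal test walk thus visits $M+1$ distinct nodes, and its ordinary induced edges form a path. This gives the size window.

In $G_0$, this path alternates between hubs and connectors. By (5), $2f=1/6+O(1/M)$.

In $G_1$, let $J=M/2+O(1)$ be the number of hub visits. Let $\beta J^2$ be the number of ordered pairs of distinct hub visits at Hamming distance at most $n/4$. On the path event, we estimate (5) in three parts.

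- The hub–hub entries of $\hat A$ sum to at least $(1-\beta)J^2/(J+2)$, since every hub has $d_v\le J+2$. They sum to at most $J$, since $\hat A$ has norm $1$.
- The diagonal entry of a connector is $1/3$, except at the ends of the path.
- All but $2\beta J$ hubs have $d_v\ge J/2$. The hub–connector entries therefore sum to $O(\beta M+\sqrt M)$.

Consequently,

$$2f=\tfrac16-\tfrac13+O(\beta+M^{-1/2})=-\tfrac16+O(\beta+M^{-1/2}).$$

It remains to bound $\beta$. Two steps from a hub resample a uniformly chosen cube coordinate with probability $n/(n+100N)$. After at least $j_*=n_*(n_*+104)N$ such double steps, a given coordinate has never been resampled with probability at most $e^{-n_*}$. Hence at least $3n/4$ coordinates have been resampled, except with probability $4e^{-n_*}$. Given this, Hoeffding's inequality shows that the Hamming distance is at most $n/4$ with probability at most $e^{-n/32}$. Thus

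$$\mathbb E\beta\le O(j_*/M)+4e^{-n_*}+e^{-n_*/32}.$$

Choose $n_*$ large and then $C$ large. By Markov's inequality, with probability at least $1-\varepsilon/2$, the error terms in both expressions for $2f$ are below $1/15$. Outside events of total probability at most $\varepsilon$, we then have $f>1/20$ for a walk in $G_0$ and $f<-1/20$ for a walk in $G_1$. This proves (b). $\square$
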